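# A short proof of the regret bounds for Hourglass Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the regret theorem of Achab [2026] for Hourglass Descent with constant step-sizes, under its original hypotheses: convex losses with bounded and Lipschitz gradients. The method is an exponential weights update whose loss differs from the true loss by twice the error of the trapezoid rule, so one integration by parts replaces the pseudo-Riemannian part of the analysis. The argument also lowers the constant in the smoothness term from $1/2$ to $1/6$, and we show that $1/6$ cannot be lowered.

## Notations

- Softargmax: for $\xi \in \mathbb{R}^K$, $\sigma(\xi) = (\sigma_0(\xi), \dots, \sigma_K(\xi))$ is the probability vector proportional to $(1, e^{\xi_1}, \dots, e^{\xi_K})$. In particular,

$$\xi_k = \log \frac{\sigma_k(\xi)}{\sigma_0(\xi)} \quad \text{for } 1 \leqslant k \leqslant K.$$

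- Kullback-Leibler divergence: for probability vectors $q, r$ with positive entries,

$$D_{\mathrm{KL}}(q\|r) = \sum_{k=0}^K q_k \log \frac{q_k}{r_k} \geqslant 0.$$

- Norm: $\|\cdot\|$ is the Euclidean norm, with inner product $\langle \cdot, \cdot \rangle$.

## 1 Hourglass loss

### 1.1 Convex losses

Fix $n, K \geqslant 1$ and convex, continuously differentiable functions $\ell_0, \dots, \ell_K : \mathbb{R}^n \to \mathbb{R}$. Equivalently, $\ell_k = -\log p_k$ with $p_k$ positive, log-concave and continuously differentiable. Writing $\ell = (\ell_0, \dots, \ell_K)$, the objective studied in Achab [2026] is[^1]

$$F(z, \xi) = \langle \sigma(\xi), \ell(z) \rangle.$$

The hourglass gradient of that paper is built from the following vector.

**Definition 1** (Hourglass loss). For $z, z' \in \mathbb{R}^n$, let

$$\boxed{h(z, z') = 2\int_0^1 \ell(z + \tau(z' - z))\, d\tau - \ell(z)} \ \in \mathbb{R}^{K+1}.$$

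### 1.2 Trapezoid error

**Assumption 2** (Smoothness). For all $k, z, z'$, we have $\|\nabla \ell_k(z) - \nabla \ell_k(z')\| \leqslant L \|z - z'\|$.

The difference $\ell_k(z') - h_k(z, z')$ is twice the error of the trapezoid rule along the segment $[z, z']$. The next lemma is therefore a classical estimate.[^2]

**Lemma 3.** *Under Assumption 2, for all $k, z, z'$,*

$$0 \leqslant \ell_k(z') - h_k(z, z') \leqslant \frac{L}{6}\|z' - z\|^2.$$

*Proof.* Put $f(\tau) = \ell_k(z + \tau(z' - z))$ and $M = L\|z' - z\|^2$. Integrating by parts and using $\int_0^1 (2\tau - 1)\, d\tau = 0$,

$$\ell_k(z') - h_k(z, z') = f(1) + f(0) - 2\int_0^1 f(\tau)\, d\tau = \int_0^1 (2\tau - 1)\left(f'(\tau) - f'(\tfrac12)\right) d\tau. \tag{1}$$

Since $f'$ is nondecreasing and $M$-Lipschitz, the last integrand lies between $0$ and $2M(\tau - \frac12)^2$, whose integral is $M/6$. □

## 2 Hourglass Descent

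### 2.1 Method

Fix $\lambda, \beta > 0$ and a starting point $(z^0, \xi^0)$. With the shorthands

$$q^t = \sigma(\xi^t), \qquad g^t = \sum_{k=0}^K q^t_k \nabla \ell_k(z^t), \qquad h^t = h(z^{t-1}, z^t),$$

the iteration of Achab [2026] reads, for $t \geqslant 1$,

$$\begin{cases} z^t = z^{t-1} - \lambda g^{t-1} \\ \xi^t_k = \xi^{t-1}_k - \beta\,(h^t_k - h^t_0) \quad (1 \leqslant k \leqslant K). \end{cases} \tag{HD}$$

The second line says that $q^t_k$ is proportional to $q^{t-1}_k e^{-\beta h^t_k}$ for $0 \leqslant k \leqslant K$. In other words, there is a scalar $c_t$ such that

$$\boxed{\beta h^t_k = \log \frac{q^{t-1}_k}{q^t_k} + c_t} \quad (0 \leqslant k \leqslant K). \tag{2}$$

### 2.2 Analysis

The following is Theorem 6 of Achab [2026], with $1/6$ in place of $1/2$ in part (II).

**Theorem 4** (Regrets). *Let the convex losses $\ell_k$ satisfy Assumption 2 and $\|\nabla \ell_k(z)\| \leqslant B$ for all $k, z$. For any $\lambda, \beta > 0$ and $T \geqslant 1$, the iterates of (HD) obey two bounds.*

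*(I) If $\|z^1 - z^*\| \leqslant D$, then*

$$\sum_{t=1}^T \left\langle q^t,\, \ell(z^t) - \ell(z^*) \right\rangle \leqslant \frac{D^2}{2\lambda} + \frac{B^2 T}{2}\lambda.$$

*(II) If $q^* = \sigma(\xi^*)$ and $D_{\mathrm{KL}}(q^*\|q^0) \leqslant D'$, then*

$$\sum_{t=1}^T \left\langle q^t - q^*,\, \ell(z^t) \right\rangle \leqslant \frac{D'}{\beta} + \frac{LB^2T}{6}\lambda^2 - \frac{1}{\beta}\sum_{t=1}^T D_{\mathrm{KL}}(q^t\|q^{t-1}).$$

*Proof.* Each $g^t$ is a convex combination of gradients, so $\|g^t\| \leqslant B$.

(I). By convexity of the $\ell_k$, and then by expanding $\|z^{t+1} - z^*\|^2$,

$$\left\langle q^t, \ell(z^t) - \ell(z^*) \right\rangle \leqslant \langle g^t, z^t - z^* \rangle = \frac{\|z^t - z^*\|^2 - \|z^{t+1} - z^*\|^2}{2\lambda} + \frac{\lambda}{2}\|g^t\|^2.$$

Summing over $t$ gives (I).

(II). Pair Eq. (2) with $q^t - q^*$. The entries of this vector sum to zero, so $c_t$ drops out:

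$$\beta \left\langle q^t - q^*, h^t \right\rangle = \sum_{k=0}^K (q^t_k - q^*_k) \log \frac{q^{t-1}_k}{q^t_k} = D_{\mathrm{KL}}(q^*\|q^{t-1}) - D_{\mathrm{KL}}(q^*\|q^t) - D_{\mathrm{KL}}(q^t\|q^{t-1}). \tag{3}$$

As $\|z^t - z^{t-1}\| \leqslant \lambda B$, Lemma 3 places every entry of $\ell(z^t) - h^t$ in $[0, LB^2\lambda^2/6]$. Two averages of these entries differ by at most the length of that interval:

$$\left\langle q^t - q^*, \ell(z^t) - h^t \right\rangle \leqslant \frac{LB^2}{6}\lambda^2. \tag{4}$$

Divide (3) by $\beta$, add (4) and sum over $t$. The divergences from $q^*$ telescope to $D_{\mathrm{KL}}(q^*\|q^0) - D_{\mathrm{KL}}(q^*\|q^T) \leqslant D'$, which gives (II). □

### 2.3 Comparison with earlier work

The only earlier proof that we know is that of Achab [2026]. It obtains (II) through four steps:

1. monotonicity of the pseudo-Riemannian gradient of $F$ (Theorem 1 there, from Achab [2024]), and a matching upper bound for smooth losses;
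2. integration of these two bounds along a curve that is straight in the coordinates $(z, \sigma(\xi))$, giving two inequalities for $F$ (Lemmas 3 and 5 there);
3. a descent inequality for $F$ along the iterates;
4. a second comparison, with the point $(z^t, \xi^*)$, and a Kullback-Leibler potential.

Our proof keeps only the potential. Everything else is replaced by the scalar identity (1), and no metric tensor or joint inequality in $(z, \xi)$ is needed.

The individual tools are standard. Part (I) is the online gradient descent argument of Zinkevich [2003], which Achab [2026] also uses, following Bansal and Gupta [2019]. Eq. (3) is the three-point identity of Chen and Teboulle [1993], implicit in step 4 above. We apply it as in the analysis of prescient mirror descent (see Orabona [2019] and Wang et al. [2021]). Our contribution is to observe that the $\xi$-update is prescient exponential weights on the true losses, up to a trapezoid error, and that this suffices.

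## 3 Complements

Neither result of this section is used in the proof of Theorem 4.

### 3.1 Optimal constant

**Proposition 5.** *Let $C < 1/6$ and $\beta > 0$. There is an instance of Theorem 4 with $n = K = L = B = 1$ for which (II), with $C$ in place of $1/6$, fails for all large $T$.*

*Proof.* Take

$$\ell_0 \equiv -\frac16, \qquad \ell_1(z) = \begin{cases} z^2/2 & \text{if } |z| \leqslant 1 \\ |z| - 1/2 & \text{otherwise.} \end{cases}$$

For $\varepsilon \in (0, \frac12)$, let $z^0 = 1$, $q^0 = (\varepsilon, 1 - \varepsilon)$, $q^* = (1 - \varepsilon, \varepsilon)$ and $\lambda = 2/(1 - \varepsilon)$.

If $z^{t-1} = \pm 1$ and $q^{t-1} = q^0$, then $z^t = -z^{t-1}$ and $h^t_1 = \frac13 - \frac12 = h^t_0$, so $q^t = q^0$. By induction, $\ell(z^t) = (-\frac16, \frac12)$ and $q^t = q^0$ for all $t$. The left side of (II) is therefore

$$\frac23 (1 - 2\varepsilon)\, T = \frac{(1 - 2\varepsilon)(1 - \varepsilon)^2}{6}\, T\lambda^2.$$

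With $D' = D_{\mathrm{KL}}(q^*\|q^0)$, the modified right side is $D'/\beta + CT\lambda^2$. Choose $\varepsilon$ such that $(1 - 2\varepsilon)(1 - \varepsilon)^2 > 6C$ and let $T$ grow. □

### 3.2 Generalized convexity inequality

Lemmas 3 and 5 of Achab [2026] also have a one-dimensional proof. Given $z, \xi, z', \xi'$, write $q = \sigma(\xi)$, $q' = \sigma(\xi')$ and $h = h(z, z')$. Both lemmas bound the gap

$$\Delta = F(z', \xi') - F(z, \xi) - \sum_{k=0}^K q_k \langle \nabla \ell_k(z), z' - z \rangle - \langle q' - q, h \rangle.$$

Indeed, $\langle q' - q, h \rangle = \sum_{k \geqslant 1} (q'_k - q_k)(h_k - h_0)$, so the last two terms subtract exactly the hourglass gradient term of those lemmas.

**Proposition 6.** *For convex, continuously differentiable losses, $\Delta \geqslant 0$. If Assumption 2 also holds, then $\Delta \leqslant \frac{L}{2}\|z' - z\|^2$.*

*Proof.* Regrouping the terms,

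$$\Delta = \langle q', \ell(z') - h \rangle + \langle q, a \rangle \quad \text{with} \quad a_k = h_k - \ell_k(z) - \langle \nabla \ell_k(z), z' - z \rangle. \tag{5}$$

With $f$ as in the proof of Lemma 3, integration by parts gives

$$a_k = 2\int_0^1 (1 - \tau)\left(f'(\tau) - f'(0)\right) d\tau.$$

Because $f'$ is nondecreasing, this integral and the one in (1) are nonnegative, so $\Delta \geqslant 0$. Under Assumption 2 and with $M = L\|z' - z\|^2$, we have $a_k \leqslant 2M\int_0^1 \tau(1 - \tau)\, d\tau = M/3$. Together with Lemma 3, this gives $\Delta \leqslant M/6 + M/3 = M/2$. □

Eq. (5) explains the change of constant. The original proof of (II) subtracts two gaps that share $z, \xi, z'$, and it bounds each one separately. Their common term $\langle q, a \rangle$ cancels exactly, and bounding it anyway costs the extra $1/3$.

[^1]: See Achab [2023] for background on sums of log-concave functions.

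[^2]: The integration by parts behind (1) appears in Dragomir and Agarwal [1998], and the device of subtracting a constant from $f'$ in Cruz-Uribe and Neugebauer [2002]. For twice differentiable functions, the two-sided bound is recalled in Theorem 2 of Ujević [2002], where it is attributed to Cerone and Dragomir.
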